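\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sign}{\operatorname{sign}}

\title{Recovery of Coherent Data without Dual Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Representation (LRR) uses a dictionary to restore a low-rank matrix from grossly corrupted observations. \citet{LiuLi} showed that a low-rank, incoherent dictionary makes the recovery exact even when the row space of the data is coherent. Their proof constructs a dual certificate and rests on operator concentration. We give a short proof from first principles that needs neither. A single exponential moment estimate shows that the corrupted positions carry less than half of the $\ell_1$ mass of every matrix that the dictionary can represent, and the triangle inequality then gives exact recovery. The rank bound, corruption rate and success probability are unchanged, and the signs of the errors may now be adversarial.

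One correction to the statement is unavoidable. The original theorem is printed with the weight $\lambda=1/\sqrt{n_1}$, where $n_1$ is the larger dimension of the data. It is proved with $\lambda=\sqrt{\nu/n_1}$, for a data-dependent factor $\nu$ that is then treated as $1$. Without any restriction on $\nu$, the printed statement is false. We prove the theorem for every $\lambda\ge\sqrt{\nu/n_1}$, and for $\lambda=1/\sqrt{n_1}$ whenever $\nu\le10^4$. We also locate the weight below which recovery fails.
\end{abstract}

\section{Introduction}
Many data matrices are of low rank apart from a set of grossly wrong entries, and classical principal component analysis cannot tolerate such entries. Robust Principal Component Analysis (RPCA) \citep{CLMW} removes them by convex programming, provided that both the column space and the row space of the clean matrix are incoherent. \citet{LiuLi} observed that clustered data tend to have a coherent row space. They proposed to compensate with prior knowledge of the column space, which leads to the following problem.

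\begin{problem}[Recovery with a Dictionary]
We observe $X=L_0+S_0\in\R^{m\times n}$, and we hold a dictionary $A\in\R^{m\times d}$ whose column space contains that of $L_0$. The matrix $S_0$ vanishes outside an unknown random set $\Omega$ and may have entries of any size. When can $L_0$ and $S_0$ be computed exactly from $X$ and $A$?
\end{problem}

The method in question is the LRR program \citep{LRR}:
\begin{equation}\label{eq:lrr}
\min_{Z,S}\ \|Z\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad X=AZ+S,
\end{equation}
where $\lambda>0$ is a weight. The main theorem of \citet{LiuLi} says that \eqref{eq:lrr} corrects almost half of the entries when $A$ has an incoherent column space and rank up to order $\min(m,n)/\log\max(m,n)$.\footnote{All references to their statements and proofs are to the arXiv text. We make no claim about the wording of the conference version or of the subsequent article \citep{Blessing}. A related program, with dictionaries on both sides, is studied by \citet{CHD}.}

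Their proof, the only one known to us, adapts the dual certificate method of RPCA. It bounds a random operator through the theorem of \citet{Rudelson} and the concentration argument of \citet{CR}. It then inverts an operator by a Neumann series, builds a certificate from the inverse, and estimates the two parts of the certificate separately, one of them by Bernstein's inequality. This treats errors with random signs. For other signs, the reader is referred to the elimination and derandomization arguments of \citet{CLMW}.

These steps can all be dropped, because the constraint in \eqref{eq:lrr} confines every perturbation of $S_0$ to one fixed subspace. It suffices to show that every nonzero member of that subspace has well under half of its $\ell_1$ mass on $\Omega$. This criterion is classical: it underlies Logan's phenomenon \citep{Logan,DS} and decoding by linear programming \citep{CT}. Its closest use that we know of is by \citet{GLM}, who study a nonconvex form of RPCA. They verify it on the tangent space of $L_0$ by generic chaining, for corruption rates of order $1/\log(mn)$ and ranks below $\sqrt{\min(m,n)}$. That range is too small for our purpose.

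We verify the criterion by the method of $\ell_1$ subspace sampling, which is due to \citet{Talagrand} and was simplified by \citet{CP}. The method compares the process with a linear Rademacher process and then projects the random signs onto the subspace. The comparison is a case of the contraction principle \citep[Theorem~4.12]{LT}. We claim none of these ideas. Our observation is that they prove the LRR theorem, and that here they reduce to a few lines: no change of density is needed, and symmetrization and contraction merge into one two-point inequality. The paper contributes the following.
\begin{itemize}
\item[$\diamond$] We prove exact recovery without any imported recovery or concentration theorem. The probabilistic part uses only convexity, the bound $\cosh s\le e^{s^2/2}$ and Markov's inequality.
\item[$\diamond$] The proof gives an explicit constant and allows the errors to be chosen after $\Omega$ is known. It also extends the noisy theorem of \citet{LiuLi} to arbitrary signs, a case that they left unproved.
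\item[$\diamond$] We show that the weight in the printed theorem is not always valid, and we give nearly matching necessary and sufficient conditions on the weight.
\end{itemize}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:results} states the results. The whole proof of the main theorem is in Section~\ref{sec:proof}. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} closes with open questions.

\section{Summary of Main Notations}\label{sec:notation}
We keep the notation of \citet{LiuLi}. The operator, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. The norms $\|M\|_1$ and $\|M\|_\infty$ are entrywise, and $\|M\|_{2,\infty}$ is the largest Euclidean length of a column. We write $M^+$ for the pseudoinverse, and put $n_1=\max(m,n)$ and $n_2=\min(m,n)$. Logarithms are natural, and every singular value decomposition (SVD) is the skinny one.

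The ranks of $A$ and $L_0$ are $r_A$ and $r_0$, and their left singular vectors are the columns of $U_A$ and $U_0$. The map $\cP_{U_A}(M)=U_AU_A^TM$ is the orthogonal projection of $\R^{m\times n}$ onto
\[
\cT=\{AZ: Z\in\R^{d\times n}\}.
\]
We assume throughout that $U_AU_A^TU_0=U_0$. Equivalently $L_0\in\cT$, and in particular $r_0\le r_A$. To exclude trivial cases, we also take $L_0\ne0$ and $n\ge2$. The matrix $Z_0=A^+L_0$ satisfies $AZ_0=L_0$. Its SVD is $U\Sigma V^T$, and we set
\[
W=(A^T)^+UV^T.
\]

The map $\cP_\Omega$ keeps the entries in $\Omega$ and sets the others to zero, while $\cP_{\Omega^\perp}$ does the opposite. The dictionary is fixed before $\Omega$ is drawn. We call $\Omega$ \emph{random with rate $\rho_0$} in either of two models. In the \emph{Bernoulli model}, each position belongs to $\Omega$ independently with probability $\rho_0$. In the \emph{uniform model}, $\Omega$ is uniform among the sets of size $\rho_0mn$.

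\section{On the Recovery of Coherent Data}\label{sec:results}
We first introduce the quantities that govern \eqref{eq:lrr}, and then state the guarantees.

\subsection{Coherence Parameters and the Critical Weight}
The first coherence parameter of the dictionary is $\mu_1(A)=m\kappa/r_A\ge1$, where
\[
\kappa=\max_i\|U_A^Te_i\|_2^2=\max_{i,j}\|\cP_{U_A}(e_ie_j^T)\|_F^2.
\]
In the course of their proof, \citet[Section~4.4]{LiuLi} introduce the parameter
$\mu_3^A(L_0)=n^2\|W\|_{2,\infty}^2/(r_0\gamma_A\log^2n)$, where $\gamma_A$ is the condition number of $A$. It enters only through the ratio
\begin{equation}\label{eq:nu}
\nu=\frac{\mu_3^A(L_0)\,\gamma_A}{\mu_1(A)}=\frac{n^2\|W\|_{2,\infty}^2}{\mu_1(A)\,r_0\log^2n}.
\end{equation}
They carry out the proof with $\lambda=\sqrt{\nu/n_1}$. At its end they replace this value by $1/\sqrt{n_1}$, on the ground, supported by simulations, that $\nu\approx1$. The following quantity lets us treat all weights at once.

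\begin{defn}
The \emph{critical weight} $\lambda_0$ is the least nonnegative number such that
\begin{equation}\label{eq:critical}
\|Z\|_*\ge\|Z_0\|_*-\lambda_0\|AZ-L_0\|_1\qquad\text{for all }Z\in\R^{d\times n}.
\end{equation}
\end{defn}

In other words, $\lambda_0$ is the weight that LRR needs when there are no errors at all. Lemma~\ref{lem:basic} shows that it exists and is at most $\|W\|_\infty$.

\subsection{Exact and Near Recovery by LRR}
\noindent\textbf{Main Result:} Random corruption increases the required weight by a factor of at most $1/\epsilon$, where $\epsilon$ is the gap between the corruption rate and one half.

\begin{theorem}[Noiseless]\label{thm:main}
Let $L_0\in\cT$, let $0<\epsilon<0.5$, and let $\Omega$ be random with rate $\rho_0$. Suppose that, with $c_a=120$,
\begin{equation}\label{eq:succ}
\rank(A)\le\frac{\epsilon^2n_2}{c_a\,\mu_1(A)\log n_1}\qquad\text{and}\qquad\rho_0\le0.5-\epsilon.
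\end{equation}
Then the following holds with probability at least $1-n_1^{-10}$. For every $S_0$ supported on $\Omega$ and every weight
\begin{equation}\label{eq:weight}
\lambda>\frac{\lambda_0}{1-2\rho_0-\epsilon},
\end{equation}
the pair $(A^+L_0,S_0)$ is the unique optimal solution of \eqref{eq:lrr}. Condition \eqref{eq:weight} is satisfied in each of the following cases:
\[
\textup{(a)}\ \ \lambda\ge\sqrt{\nu/n_1};\qquad
\textup{(b)}\ \ \lambda=1/\sqrt{n_1}\ \text{ and }\ \nu\le10^4;\qquad
\textup{(c)}\ \ \lambda\ge\|A^+\|.
\]
\end{theorem}

Case (a) contains Theorem~1 of \citet{LiuLi} with the weight for which they prove it. Case (b) is their theorem with the printed weight, where their working assumption $\nu\approx1$ is made explicit and relaxed. Some such assumption is necessary, as Section~\ref{sec:examples} shows. Case (c) gives a weight that is computed from the dictionary alone and serves every $L_0\in\cT$, whatever its row space. In none of the cases do the columns of $A$ have to be normalized.

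When dense noise of level $\eta$ is also present, the program becomes
\begin{equation}\label{eq:noisy}
\min_{Z,S}\ \|Z\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad\|X-AZ-S\|_F\le\eta.
\end{equation}
The inequality that proves Theorem~\ref{thm:main} also controls this program (Appendix~\ref{app:noisy}).

\begin{theorem}[Noisy]\label{thm:noisy}
Under the hypotheses of Theorem~\ref{thm:main}, let $\lambda\ge2\lambda_0/(1-2\rho_0-\epsilon)$, as is true in cases \textup{(a)--(c)}. With probability at least $1-n_1^{-10}$, whenever $S_0$ is supported on $\Omega$ and $\|X-L_0-S_0\|_F\le\eta$, every solution $(Z^*,S^*)$ of \eqref{eq:noisy} satisfies
\[
\|AZ^*-L_0\|_F\le\sqrt{mn}\,\eta\qquad\text{and}\qquad\|S^*-S_0\|_F\le(\sqrt{mn}+2)\,\eta.
\]
\end{theorem}

By comparison, Theorem~2 of \citet{LiuLi} needs random signs and $\rho_0\le0.35-\epsilon$, and it has $8\sqrt{mn}$ in place of $\sqrt{mn}$.

\subsection{On the Choice of $\lambda$}
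Condition \eqref{eq:weight} is necessary up to its denominator. For the random signs used by \citet{LiuLi}, the transition can be located more precisely (Appendix~\ref{app:sharp}).

\begin{theorem}[Threshold]\label{thm:sharp}
If $\lambda<\lambda_0$, then there is no $S_0$ for which $(Z_0,S_0)$ is optimal in \eqref{eq:lrr}.

Moreover, assume the hypotheses of Theorem~\ref{thm:main}, and suppose that, given $\Omega$, the signs of $S_0$ on $\Omega$ are independent and uniform on $\{-1,1\}$. With probability at least $1-n_1^{-10}$, the pair $(Z_0,S_0)$ is the unique optimum for all $\lambda>\lambda_0/(1-\rho_0-\epsilon)$, and it is not optimal for any $\lambda<\lambda_0/(1-\rho_0+\epsilon)$.
\end{theorem}

Thus, in the random sign model, the printed claim for $\lambda=1/\sqrt{n_1}$ is true when $\lambda_0\sqrt{n_1}<1-\rho_0-\epsilon$ and false when $\lambda_0\sqrt{n_1}>1-\rho_0+\epsilon$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
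\subsection{Settings and a Basic Lemma}\label{sec:settings}
Since $n_2\le m$ and $\mu_1(A)r_A\ge1$, the rank condition in \eqref{eq:succ} gives
\begin{equation}\label{eq:kappa}
\kappa\le\frac{\epsilon^2}{120\log n_1}\le\frac{\epsilon^2}{81}\qquad\text{and}\qquad n_1\ge n_2\ge\frac{120\log2}{\epsilon^2}>300.
\end{equation}
It suffices to estimate probabilities in the Bernoulli model. Indeed, the uniform model is the Bernoulli model conditioned on $|\Omega|=\rho_0mn$, which is the most likely of the $mn+1$ values of $|\Omega|$. Passing to the uniform model therefore multiplies a failure probability by at most $mn+1\le2n_1^2$.

We need two standard facts about the nuclear norm. The second appears in \citet{LRR}. We prove both.

\begin{lemma}\label{lem:basic}
For every $Z\in\R^{d\times n}$:
\begin{itemize}
\item[1.] $\|Z\|_*\ge\|Z_0\|_*-\|W\|_\infty\|AZ-L_0\|_1$. Hence $\lambda_0\le\|W\|_\infty$.
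\item[2.] If $AZ=L_0$ and $Z\ne Z_0$, then $\|Z\|_*>\|Z_0\|_*$.
\end{itemize}
\end{lemma}
\begin{proof}
The columns of $Z_0=A^+L_0$, and hence those of $U$, lie in the range of $A^T$. Therefore $A^TW=UV^T$. Since $\|UV^T\|\le1$,
\[
\|Z\|_*\ge\langle UV^T,Z\rangle=\|Z_0\|_*+\langle A^TW,Z-Z_0\rangle=\|Z_0\|_*+\langle W,AZ-L_0\rangle,
\]
which gives the first claim.

For the second, the columns of $H=Z-Z_0$ lie in the kernel of $A$, so $Z_0^TH=0$ and $Z^TZ=Z_0^TZ_0+H^TH$. By the min-max principle, each singular value of $Z$ is at least the corresponding singular value of $Z_0$. Since $H\ne0$, taking traces shows that at least one is strictly larger.
\end{proof}

\subsection{The Critical Lemma}
\begin{lemma}\label{lem:key}
Let $P$ be the orthogonal projector onto a nonzero subspace $T\subseteq\R^N$, and suppose that $\|Pe_k\|_2^2\le\kappa$ for all $k$. Let $x_1,\dots,x_N$ be independent random variables with mean zero and values in $[-1,1]$. For every $t>0$, with probability at least $1-2Ne^{-t^2/(2\kappa)}$,
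\[
\sum_{k=1}^Nx_k|v_k|\le t\|v\|_1\qquad\text{for all }v\in T.
\]
\end{lemma}
\begin{proof}
Put $\theta=t/\kappa$. By homogeneity it suffices to consider $v$ in the compact set $K=\{v\in T:\|v\|_1=\theta\}$. Let $\xi_1,\dots,\xi_N$ be independent uniform signs, independent of the $x_k$. We replace $x_k|v_k|$ by $\xi_kv_k$, one coordinate at a time.

Fix $k$ and a positive continuous function $w$ on $K$, and define
\[
f(s)=\max_{v\in K}w(v)e^{s|v_k|},\qquad g(s)=\max_{v\in K}w(v)e^{sv_k}.
\]
Of the two numbers $e^{\pm v_k}$, the larger is $e^{|v_k|}$ and the smaller is $e^{-|v_k|}$. Hence
\[
f(1)=\max\{g(1),g(-1)\}\qquad\text{and}\qquad f(-1)\le\min\{g(1),g(-1)\}.
\]
Being a maximum of convex functions, $f$ is convex, so $f(s)\le\frac{1+s}2f(1)+\frac{1-s}2f(-1)$ on $[-1,1]$. As $\E x_k=0$, it follows that
\[
\E f(x_k)\le\frac{f(1)+f(-1)}2\le\frac{g(1)+g(-1)}2=\E g(\xi_k).
\]
Apply this for $k=1,\dots,N$ in turn. At step $k$, condition on all variables other than $x_k$ and $\xi_k$, and take $w(v)=\exp\bigl(\sum_{i<k}\xi_iv_i+\sum_{i>k}x_i|v_i|\bigr)$. The result is
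\begin{equation}\label{eq:compare}
\E\max_{v\in K}e^{\sum_kx_k|v_k|}\le\E\max_{v\in K}e^{\langle\xi,v\rangle}.
\end{equation}
For $v\in K$ we have $\langle\xi,v\rangle=\langle P\xi,v\rangle\le\theta\|P\xi\|_\infty$. So the right side of \eqref{eq:compare} is at most
\begin{equation}\label{eq:mgf}
\E e^{\theta\|P\xi\|_\infty}\le\sum_k\E\bigl(e^{\theta(P\xi)_k}+e^{-\theta(P\xi)_k}\bigr)=2\sum_k\prod_i\cosh(\theta[P]_{ki})\le2Ne^{\theta^2\kappa/2}.
\end{equation}
By Markov's inequality, the probability that $\max_{v\in K}\sum_kx_k|v_k|$ exceeds $t\theta$ is at most $2Ne^{\theta^2\kappa/2-t\theta}=2Ne^{-t^2/(2\kappa)}$.
\end{proof}

\subsection{Optimality and Uniqueness}\label{sec:optimal}
Let $\delta_{ij}$ be the indicator of $(i,j)\in\Omega$. Apply Lemma~\ref{lem:key} to $T=\cT$, with $N=mn$, $x_{ij}=\delta_{ij}-\rho_0$ and $t=\epsilon/2$. It gives
\begin{equation}\label{eq:mass}
\|\cP_\Omega(D)\|_1\le(\rho_0+\epsilon/2)\|D\|_1\qquad\text{for all }D\in\cT.
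\end{equation}
By \eqref{eq:kappa}, the failure probability is at most $2mn\,e^{-\epsilon^2/(8\kappa)}\le2n_1^{-13}$ in the Bernoulli model, and hence at most $4n_1^{-11}$ in the uniform model. Both are below $n_1^{-10}$. The rest of the argument is deterministic.

Take any $Z$ and put $D=AZ-L_0\in\cT$. Since $S_0$ vanishes outside $\Omega$, the triangle inequality and \eqref{eq:mass} give
\[
\|S_0-D\|_1\ge\|S_0\|_1-\|\cP_\Omega(D)\|_1+\|\cP_{\Omega^\perp}(D)\|_1\ge\|S_0\|_1+(1-2\rho_0-\epsilon)\|D\|_1.
\]
Multiplying by $\lambda$ and adding \eqref{eq:critical}, we obtain
\begin{equation}\label{eq:growth}
\|Z\|_*+\lambda\|S_0-D\|_1\ \ge\ \|Z_0\|_*+\lambda\|S_0\|_1+\bigl((1-2\rho_0-\epsilon)\lambda-\lambda_0\bigr)\|D\|_1.
\end{equation}
The feasible points of \eqref{eq:lrr} are exactly the pairs $(Z,S_0-D)$, and the coefficient of $\|D\|_1$ is positive by \eqref{eq:weight}. So a feasible point with $D\ne0$ is strictly worse than $(Z_0,S_0)$. A feasible point with $D=0$ and $Z\ne Z_0$ is strictly worse by part 2 of Lemma~\ref{lem:basic}. Hence $(Z_0,S_0)$ is the unique optimum.

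\subsection{Admissible Weights}
It remains to check cases (a)--(c). Since $1-2\rho_0-\epsilon\ge\epsilon$, it is enough to show that $\lambda_0\le\epsilon\lambda/2$ in each case. We have $W\in\cT$, so $[W]_{ij}=\langle U_AU_A^Te_i,We_j\rangle$, and therefore
\[
\lambda_0\le\|W\|_\infty\le\sqrt\kappa\,\|W\|_{2,\infty}.
\]
In case (c), $\|W\|_{2,\infty}\le\|A^+\|\le\lambda$, and $\sqrt\kappa\le\epsilon/9$ by \eqref{eq:kappa}. For the other cases we use, in order, the definition \eqref{eq:nu}, the rank condition together with $r_0\le r_A$, and the identity $n_2/(n\sqrt m)=\sqrt m/n_1$:
\[
\sqrt\kappa\,\|W\|_{2,\infty}=\frac{\mu_1(A)\sqrt{\nu\,r_Ar_0}\,\log n}{n\sqrt m}\le\frac{\epsilon^2\sqrt\nu}{120}\cdot\frac{n_2}{n\sqrt m}\le\frac{\epsilon^2}{120}\sqrt{\frac\nu{n_1}}.
\]
In both (a) and (b) we have $\sqrt{\nu/n_1}\le100\lambda$, so $\lambda_0\le\epsilon^2\lambda\le\epsilon\lambda/2$. This proves Theorem~\ref{thm:main}.\qed

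\section{Counterexamples}\label{sec:examples}
As printed, Theorem~1 of \citet{LiuLi} asserts exact recovery at $\lambda=1/\sqrt{n_1}$ under three hypotheses only: $L_0\in\cT$, the columns of $A$ have unit length, and \eqref{eq:succ} holds for some numerical constant $c_a$. The examples below refute this for every choice of $c_a$ and $\epsilon$. Each satisfies $\lambda\|L_0\|_1<\|Z_0\|_*$. For every $S_0$, the feasible pair $(0,X)$ is then strictly better than $(Z_0,S_0)$, because
\[
\lambda\|X\|_1\le\lambda\|L_0\|_1+\lambda\|S_0\|_1<\|Z_0\|_*+\lambda\|S_0\|_1.
\]

\subsection{A Dictionary with One Column}
Let $n=4m$, let $A\in\R^{m\times1}$ have all entries equal to $1/\sqrt m$, and let $L_0=Ae_1^T$. Then $r_A=\mu_1(A)=1$, so the rank condition holds for all large $m$. However, $Z_0=e_1^T$ has nuclear norm $1$, while $\lambda\|L_0\|_1=\sqrt{m/n}=1/2$.

\subsection{A Square, Perfectly Conditioned Dictionary}
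The failure is not caused by unequal dimensions or by a small dictionary. Let $m=n=d=q^3$ for an integer $q\ge2$. Let $A$ be block diagonal with $q^2$ blocks of size $q\times q$, each having all entries equal to $1/\sqrt q$. Its columns have unit length, $r_A=q^2$, and $\mu_1(A)=\gamma_A=1$. The rank condition reads $3c_a\log q\le\epsilon^2q$, which holds for all large $q$.

Let $u$ be the first column of $A$, and let $L_0=ue_1^T$. Since $A$ is symmetric and $Au=\sqrt q\,u$, we have $Z_0=q^{-1/2}ue_1^T$. Hence
\[
\lambda\|L_0\|_1=q^{-3/2}q^{1/2}=q^{-1}<q^{-1/2}=\|Z_0\|_*.
\]

\section{Conclusion and Future Work}\label{sec:conclusion}
Exact recovery by LRR with a low-rank dictionary follows from the single inequality \eqref{eq:mass}. That inequality involves only $\Omega$ and the column space of $A$, which explains why the row space of $L_0$ does not limit the rank or the corruption rate. The row space matters only through the critical weight $\lambda_0$. Two questions lie outside this argument.
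\begin{itemize}
\item[$\diamond$] As in the original proof, the dictionary is independent of $\Omega$. The unsupervised algorithm of \citet{LiuLi} learns it from $X$. One way to analyze that algorithm would be to establish \eqref{eq:mass} for a subspace that depends on the errors.
\item[$\diamond$] We assume that $L_0$ lies exactly in $\cT$, and for this reason no weight is too large. It would be useful to know how to choose $\lambda$ when the dictionary represents $L_0$ only approximately.
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}
Assume \eqref{eq:mass}. Put $D=AZ^*-L_0$ and $R=D+S^*-S_0$. Both $(Z^*,S^*)$ and $(Z_0,S_0)$ are feasible for \eqref{eq:noisy}, so $\|R\|_F\le2\eta$ and $\|R\|_1\le2\sqrt{mn}\,\eta$. Also, $\|S^*\|_1\ge\|S_0-D\|_1-\|R\|_1$. By the assumption on $\lambda$, the coefficient of $\|D\|_1$ in \eqref{eq:growth} is at least $\epsilon\lambda/2$. Optimality of $(Z^*,S^*)$ therefore gives
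\[
0\ge\|Z^*\|_*+\lambda\|S^*\|_1-\|Z_0\|_*-\lambda\|S_0\|_1\ge\frac{\epsilon\lambda}2\|D\|_1-\lambda\|R\|_1,
\]
so $\|D\|_1\le4\sqrt{mn}\,\eta/\epsilon$. Since $D=\sum_{i,j}[D]_{ij}\cP_{U_A}(e_ie_j^T)$, the triangle inequality and \eqref{eq:kappa} yield
\[
\|D\|_F\le\sqrt\kappa\,\|D\|_1\le\sqrt{mn}\,\eta.
\]
Finally, $\|S^*-S_0\|_F\le\|D\|_F+\|R\|_F\le(\sqrt{mn}+2)\eta$.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
As before, $D$ denotes $AZ-L_0$. If $\lambda<\lambda_0$, the minimality of $\lambda_0$ gives a $Z$ with $\|Z\|_*+\lambda\|D\|_1<\|Z_0\|_*$. By the triangle inequality, $(Z,S_0-D)$ is then strictly better than $(Z_0,S_0)$, whatever $S_0$ is.

For the second part, put $G=\sign(S_0)$ and $h(D)=\|\cP_{\Omega^\perp}(D)\|_1-\langle G,D\rangle$. Comparing entry by entry shows that
\begin{equation}\label{eq:linear}
\|S_0-D\|_1\ge\|S_0\|_1+h(D),
\end{equation}
with equality when $|[D]_{ij}|\le|[S_0]_{ij}|$ for all $(i,j)\in\Omega$.

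In the Bernoulli model the entries of $G$ are independent, and
\[
\E e^{s[G]_{ij}}=1-\rho_0+\rho_0\cosh s\le\cosh s.
\]
So the bound \eqref{eq:mgf} holds with $G$ in place of $\xi$. By Markov's inequality, $\|\cP_{U_A}(G)\|_\infty\le\epsilon/2$ except with probability $2n_1^{-13}$. On that event, $|\langle G,D\rangle|\le\frac\epsilon2\|D\|_1$ for all $D\in\cT$.

Next, apply Lemma~\ref{lem:key} to both $\delta_{ij}-\rho_0$ and $\rho_0-\delta_{ij}$. Except with probability $4n_1^{-13}$, this gives $\bigl|\|\cP_\Omega(D)\|_1-\rho_0\|D\|_1\bigr|\le\frac\epsilon2\|D\|_1$ for all $D\in\cT$. Together, the two estimates give
\begin{equation}\label{eq:twosided}
(1-\rho_0-\epsilon)\|D\|_1\le h(D)\le(1-\rho_0+\epsilon)\|D\|_1\qquad\text{for all }D\in\cT.
\end{equation}
By Section~\ref{sec:settings}, the failure probability is at most $12n_1^{-11}\le n_1^{-10}$ in either model.

The lower bound in \eqref{eq:twosided}, together with \eqref{eq:linear} and \eqref{eq:critical}, gives \eqref{eq:growth} with $1-\rho_0-\epsilon$ in place of $1-2\rho_0-\epsilon$. Optimality and uniqueness for $\lambda>\lambda_0/(1-\rho_0-\epsilon)$ follow as in Section~\ref{sec:optimal}.

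Now suppose that $(1-\rho_0+\epsilon)\lambda<\lambda_0$. The minimality of $\lambda_0$ and the upper bound in \eqref{eq:twosided} give a $Z$ with $\|Z\|_*+\lambda h(D)<\|Z_0\|_*$. Choose $s\in(0,1)$ so small that \eqref{eq:linear} is an equality for $sD$. By convexity of the nuclear norm, moving from $(Z_0,S_0)$ to the feasible pair $(Z_0+s(Z-Z_0),\,S_0-sD)$ changes the objective by at most
\[
s\bigl(\|Z\|_*-\|Z_0\|_*+\lambda h(D)\bigr)<0.
\]
Hence $(Z_0,S_0)$ is not optimal.\qed

\end{document}
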